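\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\problem}{\mathcal{P}}
\newcommand{\ts}{\theta^\star}
\newcommand{\nt}{n_\theta}
\newcommand{\NN}{\mathbb{N}_{<N}}

\title{A Short Regret Proof for Optimistic Gray-Box Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the regret bound of Baumg\"artner, Simpson, and Diehl for the optimistic minimization of a known Lipschitz loss composed with an uncertain multi-output linear model.
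The established route to such a bound is to estimate the regret by confidence widths, to clip the widths, and to sum them with an elliptical potential lemma.
We replace these three steps by one comparison of two norms of a single vector, the error of the optimistic parameter.
Together with the known likelihood mixture argument, applied directly to the least-squares objective, this gives a self-contained proof of about one page.
The method and its confidence radius are unchanged, and the resulting bound is never larger than the original one.
\end{abstract}

\noindent\textbf{Keywords:} gray-box optimization, optimism, regret bound, linear stochastic bandit, method of mixtures

\section{Introduction}

When decisions are made about a physical process, the cost of each outcome is often known, whereas the response of the process has to be learned from measurements.
Gray-box optimization describes this situation by a sequence of problems
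\begin{align}\label{eq:intro}
u_n^\star \in \arg\min_{u\in\U_n}\; l_n(u, A_n(u)\ts),
\end{align}
in which the loss $l_n$ and the matrix-valued function $A_n$ are given and the parameter $\ts$ is not.
An optimistic method keeps a confidence ellipsoid for $\ts$, with shape matrix $\Lambda_n$ and radius $\gamma_n(\delta)$, and acts as if the most favorable admissible parameter in it were the true one.
The main theorem of \citet[Theorem~2]{BSD} states that, with probability at least $1-\delta$, the regret of this method after $N$ steps satisfies
\begin{align}\label{eq:target}
R_N \le \max(c_r, 2L_z\gamma_N(\delta))\sqrt{2N\log\det(\Lambda_0^{-1}\Lambda_N)}.
\end{align}
Here, $L_z$ is a Lipschitz constant of the losses and $c_r$ bounds the regret of a single step.

We give a shorter proof of \eqref{eq:target}, based on the following idea.
Let $h$ be the difference between the true and the optimistic parameter at step $n$.
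Both lie in the ellipsoid, so $h$ is short in the norm given by $\Lambda_n$.
If the step incurs regret, the two parameters predict different outputs, so $h$ is longer in the norm given by $\Lambda_{n+1}$.
No vector becomes shorter, and hence the determinant must grow at least by the same factor as the squared length of $h$.
Summing over the steps gives the theorem.

\subsection{Related Work}\label{sec:related}

The proof of \citet{BSD} follows the analysis of linear bandits by \citet{DHK} and \citet{APS}, and has a probabilistic and a deterministic part.

The probabilistic part shows that the ellipsoids contain $\ts$.
It imports a self-normalized martingale bound with an offset from \citet{SBKD} and transfers it to the constrained estimator by a dual-norm estimate.
For scalar outputs, \citet{Flynn} and \citet{KKMM} obtain the same radius by the method of mixtures \citep{Robbins}.
The derivation of \citet{KKMM}, which mixes likelihood ratios over a Gaussian prior, is the shortest one we know.
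Section~\ref{sec:lls} is their argument, written for multiple outputs and a convex constraint, and we claim no new probabilistic idea.

The deterministic part starts from optimism and ends with the Cauchy--Schwarz inequality.
In between, it takes three steps:
\begin{enumerate}
\item[(i)] The regret is bounded in terms of the width $\Vert V^{1/2}A_n(u_n)\Lambda_n^{-1/2}\Vert_2$, where $V$ weights the outputs.
\item[(ii)] The width is clipped at one with the help of $c_r$, so that its square can be compared with a logarithm.
\item[(iii)] An elliptical potential lemma is proved. It bounds the width by a determinant in the output space, and converts this into a determinant in the parameter space by the Weinstein--Aronszajn identity.
\end{enumerate}
The scalar versions of these steps are the textbook argument \citep[Chapter~19]{LS} and are also used by \citet{Flynn}.
\citet{CVA} give a different proof of the elliptical potential lemma, again as a bound on a sum of widths.
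The shortest proof of \eqref{eq:target} that we can assemble from the literature is thus likelihood mixing followed by (i)--(iii).

The fact that we use instead, namely that a ratio of ordered quadratic forms is at most the ratio of their determinants, is Lemma~12 of \citet{APS}.
They need it, in addition to the elliptical potential lemma, to analyze a variant of their algorithm that rarely updates its estimate.
Our observation is that it bounds the regret on its own once it is applied to the parameter error.
Reasoning about pairs of plausible parameters is also the idea behind the eluder dimension \citep{RVR}, and our use of $\log(1+x)\ge x/(1+x)$ is familiar from online regression \citep[Chapter~11]{CBL}.

\subsection{Contribution}

We prove \eqref{eq:target} without steps (i)--(iii).
The complete argument consists of Theorem~\ref{thm:conf}, Lemma~\ref{lem:step} and Theorem~\ref{thm:main}.
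It needs no self-normalized noise sum, dual norm, operator norm, clipping or determinant identity, and $\Lambda_n^{-1}$ does not appear in it.
Its tools are one Gaussian integral, Ville's inequality and one diagonalization, and it reads the same for one output as for many.
The other main bounds of \citet{BSD}, the data-independent one and the one for finite action sets, follow in a few lines.

\subsection{Outline}

Section~\ref{sec:setup} fixes the setting.
Section~\ref{sec:lls} establishes the confidence sets, and Section~\ref{sec:method} recalls the method built on them.
The regret bounds are proved in Section~\ref{sec:regret} and specialized to linear bandits in Section~\ref{sec:bandit}.
Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

We write $\Vert x\Vert_M^2 = x^\top Mx$ and $\NN=\{0,\dots,N-1\}$.
The symbols $\succ$ and $\succeq$ refer to the semidefinite order, and $\Vert\cdot\Vert_{\mathrm F}$ is the Frobenius norm.

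\section{Problem statement}\label{sec:setup}

For each $n\in\NN$, we are given an action set $\U_n$, a function $A_n:\U_n\to\R^{n_z\times\nt}$ and a loss $l_n:\U_n\times\R^{n_z}\to\R$.
The unknown parameter $\ts$ is a fixed element of a given set $\Theta\subseteq\R^{\nt}$.
At step $n$, an action $u_n\in\U_n$ is chosen on the basis of the past data, and
\begin{align*}
y_n = A_n(u_n)\ts+v_n
\end{align*}
is measured, where $v_n$ is noise.
Let $\F_n$ be the $\sigma$-algebra generated by $(u_0,y_0,\dots,u_{n-1},y_{n-1},u_n)$.
With $\varphi_n(u,\theta):=l_n(u,A_n(u)\theta)$ and $u_n^\star$ as in \eqref{eq:intro}, the instantaneous and the cumulative regret are
\begin{align*}
r_n := \varphi_n(u_n,\ts)-\varphi_n(u_n^\star,\ts)\ge 0,
\qquad
R_N := \sum_{n=0}^{N-1} r_n.
\end{align*}
As is implicit in the original theorem, the minimizers that define the optimal actions, the estimates and the method are taken to exist and to be selected measurably.

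\section{Least-squares estimation and confidence sets}\label{sec:lls}

Given $\mu_0\in\Theta$ and weights $\Lambda_0\succ0$, $V\succ0$, the estimate $\mu_n$ is the minimizer over $\Theta$ of
\begin{align*}
\psi_n(\theta) := \frac12\Vert\theta-\mu_0\Vert_{\Lambda_0}^2+\frac12\sum_{i=0}^{n-1}\Vert y_i-A_i(u_i)\theta\Vert_V^2 .
\end{align*}
The Hessians $\Lambda_n$ of these quadratic functions obey
\begin{align}\label{eq:update}
\Lambda_{n+1}=\Lambda_n+A_n(u_n)^\top VA_n(u_n).
\end{align}
Throughout, we fix $\delta\in(0,1)$ and set
\begin{align}\label{eq:gamma}
D_n := \log\frac{\det\Lambda_n}{\det\Lambda_0},
\qquad
\gamma_n=\gamma_n(\delta) := \sqrt{c_\theta^2+c_v^2D_n+2c_v^2\log(1/\delta)},
\end{align}
where the constants $c_v,c_\theta>0$ come from the next two assumptions.

\begin{assumption}[Subgaussian noise]\label{ass:noise}
For all $n\in\NN$ and $\nu\in\R^{n_z}$,
\begin{align*}
\E\big[\exp(\nu^\top v_n)\mid\F_n\big]\le\exp\big(\tfrac12c_v^2\Vert\nu\Vert_{V^{-1}}^2\big).
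\end{align*}
\end{assumption}

\begin{assumption}[Prior knowledge]\label{ass:prior}
The set $\Theta$ is convex and $\Vert\ts-\mu_0\Vert_{\Lambda_0}\le c_\theta$.
\end{assumption}

\citet{BSD} impose the latter bound on every point of $\Theta$.
We need it only at $\ts$.

\begin{theorem}[Confidence bound]\label{thm:conf}
Under Assumptions~\ref{ass:noise} and \ref{ass:prior}, with probability at least $1-\delta$,
\begin{align}\label{eq:event}
\Vert\ts-\mu_n\Vert_{\Lambda_n}\le\gamma_n\quad\text{for all } n\in\NN.
\end{align}
\end{theorem}

\begin{proof}
Let $g_n:=\psi_n(\ts)-\min_{\theta\in\R^{\nt}}\psi_n(\theta)$ and consider the Gaussian integral
\begin{align}\label{eq:Z}
Z_n := \int_{\R^{\nt}}\exp\Big(\frac{\psi_n(\ts)-\psi_n(\theta)}{c_v^2}\Big)\,\mathrm d\theta
= \frac{(2\pi c_v^2)^{\nt/2}}{\sqrt{\det\Lambda_n}}\,\exp\Big(\frac{g_n}{c_v^2}\Big).
\end{align}
In passing from $n$ to $n+1$, the integrand is multiplied by
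\begin{align*}
\exp\Big(\frac{a^\top Vv_n-\frac12\Vert a\Vert_V^2}{c_v^2}\Big),
\qquad a:=A_n(u_n)(\theta-\ts).
\end{align*}
By Assumption~\ref{ass:noise} with the $\F_n$-measurable vector $\nu=Va/c_v^2$, this factor has conditional mean at most one.
Tonelli's theorem gives $\E[Z_{n+1}\mid\F_n]\le Z_n$.
By Ville's inequality (Lemma~\ref{lem:ville}), with probability at least $1-\delta$, we have $Z_n\le Z_0/\delta$ for all $n\in\NN$.
Taking logarithms and using $2g_0=\Vert\ts-\mu_0\Vert_{\Lambda_0}^2\le c_\theta^2$ yields $2g_n\le\gamma_n^2$.

Since $\mu_n$ minimizes $\psi_n$ over a convex set containing $\ts$, the linear term $\nabla\psi_n(\mu_n)^\top(\ts-\mu_n)$ in the Taylor expansion of $\psi_n$ at $\mu_n$ is nonnegative.
Therefore,
\[
\Vert\ts-\mu_n\Vert_{\Lambda_n}^2\le 2\big(\psi_n(\ts)-\psi_n(\mu_n)\big)\le 2g_n\le\gamma_n^2. \qedhere
\]
\end{proof}

\section{The Optimistic Method}\label{sec:method}

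At step $n$, the method of \citet{BSD} computes a global solution $(u_n,\tilde\theta_n)$ of
\begin{align*}
\problem_n(\delta):\qquad
\min_{u\in\U_n,\;\theta\in\Theta}\ \varphi_n(u,\theta)
\quad\text{s.t.}\quad \Vert\theta-\mu_n\Vert_{\Lambda_n}\le\gamma_n
\end{align*}
and applies the action $u_n$.
From now on, all actions are chosen in this way.

\section{Regret Analysis}\label{sec:regret}

The rest of the argument is deterministic and concerns the event \eqref{eq:event}.
The assumptions on the loss are those of the original theorem.

\begin{assumption}[Lipschitz loss]\label{ass:lip}
For all $n\in\NN$ and $u\in\U_n$, the function $l_n(u,\cdot)$ is $L_z$-Lipschitz with respect to $\Vert\cdot\Vert_V$ on the set $\{A_n(u')\theta\mid u'\in\U_n,\ \theta\in\Theta\}$.
\end{assumption}

\begin{assumption}[Bounded regret]\label{ass:bounded}
For all $n\in\NN$ and $u\in\U_n$, we have $\varphi_n(u,\ts)-\varphi_n(u_n^\star,\ts)\le c_r$.
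\end{assumption}

We use one fact from linear algebra \citep[cf.][Lemma~12]{APS}: for every $h\ne0$,
\begin{align}\label{eq:ratio}
\frac{\det\Lambda_{n+1}}{\det\Lambda_n}\ \ge\ \frac{\Vert h\Vert_{\Lambda_{n+1}}^2}{\Vert h\Vert_{\Lambda_n}^2}\ \ge\ 1.
\end{align}
Indeed, neither ratio depends on the choice of basis, so we may take $\Lambda_n$ to be the identity and $\Lambda_{n+1}\succeq\Lambda_n$ to be diagonal, with entries at least one.
The first ratio is then the product of these entries, which is at least the largest of them, and the second is a weighted average of them.
In particular, $D_n$ and $\gamma_n$ are nondecreasing.

\begin{lemma}[Regret of a single step]\label{lem:step}
If Assumption~\ref{ass:lip} and \eqref{eq:event} hold, then for all $n\in\NN$,
\begin{align}\label{eq:step}
r_n^2\le\big(4L_z^2\gamma_n^2+r_n^2\big)\,(D_{n+1}-D_n).
\end{align}
\end{lemma}

\begin{proof}
Let $h:=\ts-\tilde\theta_n$.
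Both parameters lie in the confidence ellipsoid, so $\Vert h\Vert_{\Lambda_n}\le2\gamma_n$.
The pair $(u_n^\star,\ts)$ is feasible for $\problem_n(\delta)$, so
\begin{align*}
r_n\le\varphi_n(u_n,\ts)-\varphi_n(u_n,\tilde\theta_n)\le L_z\Vert A_n(u_n)h\Vert_V.
\end{align*}
We may assume $r_n>0$, which forces $h\neq0$ and $L_z>0$.
Then \eqref{eq:ratio} and \eqref{eq:update} give
\begin{align*}
\frac{\det\Lambda_{n+1}}{\det\Lambda_n}
\ \ge\ 1+\frac{\Vert A_n(u_n)h\Vert_V^2}{\Vert h\Vert_{\Lambda_n}^2}
\ \ge\ 1+\frac{r_n^2}{4L_z^2\gamma_n^2}.
\end{align*}
Take logarithms and use $\log(1+x)\ge x/(1+x)$.
\end{proof}

\begin{theorem}[Data-dependent regret bound]\label{thm:main}
Under Assumptions~\ref{ass:noise}--\ref{ass:bounded}, with probability at least $1-\delta$,
\begin{align}\label{eq:main}
R_N\le\sqrt{\big(4L_z^2\gamma_N^2+c_r^2\big)ND_N}\le\max(c_r,2L_z\gamma_N)\sqrt{2ND_N}.
\end{align}
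In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:conf}, it suffices to argue on the event \eqref{eq:event}.
Summing the square roots of \eqref{eq:step} and applying the Cauchy--Schwarz inequality, we find, as $D_0=0$,
\begin{align}\label{eq:master}
R_N^2\le D_N\sum_{n=0}^{N-1}\big(4L_z^2\gamma_n^2+r_n^2\big).
\end{align}
Each summand is at most $4L_z^2\gamma_N^2+c_r^2\le2\max(c_r,2L_z\gamma_N)^2$.
\end{proof}

This completes the proof of the main theorem.
We next collect some consequences.

\begin{remark}[Variants of the method]
Lemma~\ref{lem:step} uses only that the parameters allowed in $\problem_n(\delta)$ include $\ts$ and lie in both $\Theta$ and the current ellipsoid.
It therefore covers the variants of \citet{BSD} that retain earlier ellipsoids as constraints or start with the radius $c_\theta$.
Their unconstrained estimator is covered as well, because the linear term in the proof of Theorem~\ref{thm:conf} is then zero.
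In that variant $\problem_n(\delta)$ may be infeasible, but only outside the event \eqref{eq:event}, and any action may then be applied.
\end{remark}

Since nothing was clipped, \eqref{eq:step} and \eqref{eq:master} hold without Assumption~\ref{ass:bounded}.
Using this assumption more sparingly removes $c_r$ from the leading term.

\begin{corollary}[Additive bounds and finite action sets]\label{cor:additive}
Let Assumptions~\ref{ass:noise}--\ref{ass:bounded} hold.
On the event \eqref{eq:event},
\begin{align}\label{eq:additive}
R_N\le2L_z\gamma_N\sqrt{ND_N}+c_rD_N.
\end{align}
If, at every step, each suboptimal action has regret at least $\Delta\in(0,c_r]$, then on the same event
\begin{align}\label{eq:gap}
R_N\le\Big(\frac{4L_z^2\gamma_N^2}{\Delta}+c_r\Big)D_N\le\frac{2\max(c_r,2L_z\gamma_N)^2}{\Delta}\,D_N.
\end{align}
\end{corollary}

\begin{proof}
Inserting $r_n^2\le c_rr_n$ into \eqref{eq:master} gives $R_N^2\le p^2+qR_N$ with $p=2L_z\gamma_N\sqrt{ND_N}$ and $q=c_rD_N$.
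This implies $R_N\le p+q$.
For the second claim, dividing \eqref{eq:step} by $r_n\in[\Delta,c_r]$ gives $r_n\le(4L_z^2\gamma_N^2/\Delta+c_r)(D_{n+1}-D_n)$, which is also true if $r_n=0$.
Sum over $n$ and use $c_r\le c_r^2/\Delta$.
\end{proof}

For finite action sets, either all actions are optimal and $R_N=0$, or $\Delta$ can be taken to be the smallest positive gap.
Thus \eqref{eq:gap} contains the gap-dependent bound of \citet{BSD}.
Their data-independent bounds require one further assumption.

\begin{assumption}[Bounded regressors]\label{ass:regressors}
For all $n\in\NN$ and $u\in\U_n$, we have $\Vert V^{1/2}A_n(u)\Lambda_0^{-1/2}\Vert_{\mathrm F}\le c_A$.
\end{assumption}

\begin{corollary}[Data-independent regret bounds]\label{cor:independent}
Under Assumptions~\ref{ass:noise}--\ref{ass:regressors}, the bounds \eqref{eq:main}, \eqref{eq:additive} and \eqref{eq:gap} remain valid when $D_N$ is replaced by $\nt\log(1+Nc_A^2/\nt)$, including inside $\gamma_N$.
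\end{corollary}

\begin{proof}
All three bounds are nondecreasing in $D_N$, which is bounded in Lemma~\ref{lem:trace}.
\end{proof}

\section{The special case of linear bandits}\label{sec:bandit}

Take $A_n(u)=u^\top$, $l_n(u,z)=z$, $V=1$, $\mu_0=0$, $\Lambda_0=\lambda_0I$ and $\Theta=\R^{\nt}$.
Suppose that Assumption~\ref{ass:noise} holds, that $\Vert\ts\Vert_2\le c_S$, and that $|u^\top\ts|\le1$ for all actions.
Then Assumptions~\ref{ass:prior}--\ref{ass:bounded} hold with $c_\theta=\sqrt{\lambda_0}\,c_S$, $L_z=1$ and $c_r=2$.
With probability at least $1-\delta$, we obtain
\begin{align*}
R_N\le\min\Big(2\sqrt{(1+\gamma_N^2)ND_N},\ \ 2\gamma_N\sqrt{ND_N}+2D_N\Big),
\end{align*}
to be compared with $2\max(1,\gamma_N)\sqrt{2ND_N}$ in \citet{BSD}.

\begin{remark}[Additive bounds via widths]
Bounds of the additive type are also within reach of the width-based analysis, if the steps with large width are counted by a further lemma; see \citet[Exercise~19.3]{LS} and \citet{GSJ}.
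Inequality \eqref{eq:step} makes this case distinction unnecessary.
\end{remark}

\section{Conclusions and Outlook}\label{sec:conclusion}

The regret bound for optimistic gray-box optimization follows from two properties of the least-squares objective.
Its exponential integral \eqref{eq:Z} is a supermartingale, which keeps the true parameter in the confidence sets.
Its curvature along the error of the optimistic parameter increases whenever regret is incurred, which lets the determinant account for the regret.

The second property requires only that the difference of the two predicted losses be controlled by the increase in curvature along this one direction.
It may therefore also be useful for models whose widths are hard to compute.

\appendix

\section{Standard Lemmas}

For completeness, we prove the two textbook facts quoted above.
The second one is used only in Corollary~\ref{cor:independent}.

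\begin{lemma}[\citealp{Ville}]\label{lem:ville}
Let $(Z_n)_{n\in\NN}$ be a nonnegative supermartingale with respect to $(\F_n)$, with $Z_0>0$ constant.
With probability at least $1-\delta$, we have $Z_n\le Z_0/\delta$ for all $n\in\NN$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first index with $Z_\tau>Z_0/\delta$, or $N-1$ if there is none.
Since $\{\tau>n\}\in\F_n$, the variable $Z_\tau=Z_0+\sum_{n=0}^{N-2}\mathbf 1_{\{\tau>n\}}(Z_{n+1}-Z_n)$ has mean at most $Z_0$.
Markov's inequality gives $\mathbb P[Z_\tau>Z_0/\delta]\le\delta$.
\end{proof}

\begin{lemma}\label{lem:trace}
Under Assumption~\ref{ass:regressors}, $D_N\le\nt\log(1+Nc_A^2/\nt)$.
\end{lemma}

\begin{proof}
The positive definite matrix $\Lambda_0^{-1/2}\Lambda_N\Lambda_0^{-1/2}$ has determinant $e^{D_N}$ and, by \eqref{eq:update}, trace at most $\nt+Nc_A^2$.
Apply the inequality of arithmetic and geometric means to its eigenvalues.
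\end{proof}

\end{document}
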